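# Reputation-Weighted Sign SGD for Federated Learning with Linear Speedup under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning calls for optimizers that send few bits, protect local data and withstand Byzantine workers when the data are heterogeneous. Known methods pay for resilience by losing parallelism. If a fraction $\alpha$ of $M$ workers is Byzantine, their rate after $T$ stochastic gradients per worker is $\sqrt{(\alpha+1/M)/T}$, which stops improving as $M$ grows. We show that this loss is avoidable. We give a reputation-weighted vote in which the server carries one scalar credit per worker between model updates, and the workers are stateless. For any fixed $\alpha<1/2$, it converges at the attack-free rate $1/\sqrt{MT}$ down to the unavoidable heterogeneity floor. The only other cost of the attack is a term of order $\alpha\log^2M/T$, which is optimal up to the logarithm. The method works with one bit per coordinate in both directions and under local differential privacy. We extend it to variance-reduced optimization and, given one trusted worker, to a Byzantine majority.

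## 1 Introduction

Jin, Huang, He, Dai and Wu [1] asked for a federated learning (FL) method that is communication efficient, private and Byzantine resilient on heterogeneous data. In their Stochastic-Sign SGD, workers send randomized signs and the server takes a majority vote. The number of attackers that this vote tolerates shrinks with the gradient. As a remedy, they proposed weighting the vote by a scalar credit for each worker, and supported the proposal by experiments. This paper determines what such credits can achieve.

It turns out that they can do better than the best known full-precision methods. Consider an $L$-smooth objective with initial gap $\Delta$, gradient variance $\sigma^2$ and heterogeneity $\zeta^2$, and let $B=\alpha M$ workers be Byzantine. To reach gradient norm $\epsilon\gtrsim\sqrt\alpha\,\zeta$, the methods of [3, 4, 5, 6] use, to leading order,

$$\frac{L\Delta\sigma^2}{M\epsilon^4}+\frac{\alpha L\Delta\sigma^2}{\epsilon^4}$$

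stochastic gradients per worker. The second term is $B$ times the first. For constant $\alpha$, the whole system is therefore no faster than a single worker. We reduce the count to

$$\frac{L\Delta\sigma^2}{M\epsilon^4}+\frac{\alpha\sigma^2}{\epsilon^2}\log^2(2+B).\tag{1}$$

Up to the logarithm, the new second term is the cost of estimating one gradient robustly. Earlier methods pay this cost $L\Delta/\epsilon^2$ times.

The method uses random audits. After a vote, the server sometimes polls the workers again at the same model with twice as many samples, and it may keep doubling. A robust aggregator is accurate on the largest poll. Hence a wrong vote forces a disagreement between consecutive polls. The server converts each observed disagreement into a credit update that moves the weights toward the uniform distribution on the normal workers. Large polls are rare, but a disagreement between them moves the credits proportionally more.

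## 2 Related Works

**Sign-Based Methods:** Majority vote as a defense is analyzed in [2]. Without attackers, [1] bounds the squared gradient norm by $O(d^{3/4}/T^{1/4})$, and by $O(\sqrt{d/T})$ with error feedback. A plain vote over stochastic signs can stay biased even with exact local gradients [7]. Paz et al. [8] leave open whether the $1/\sqrt M$ noise reduction of majority vote survives attackers. We show that it does for a credit-weighted vote. The privacy of stochastic signs is studied in [1, 9].

**Byzantine Tolerant SGD:** Worker momentum combined with robust aggregation gives the first complexity displayed above [3, 4, 5]. Shi et al. [6] prove it optimal for methods that see the workers through a worst-case robust aggregator. Our method lies outside that class. With bounded noise and homogeneous data, SafeguardSGD [10] improves $\alpha$ to $\alpha^2$, but this factor still multiplies $\epsilon^{-4}$. The attack-free leading term is obtained in [11] by letting workers recompute each other's gradients on shared data, which FL does not permit. Allouah et al. [12] study privacy and resilience together, with full-precision messages.

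**Online Robust Estimation:** The closest work in spirit is that of Kane et al. [13]. They show that if the same sources are corrupted throughout, a sequence of means can be estimated online within a $\log T$ factor of the offline error bound. Their algorithm filters the stored history of all reports. Relative entropy to the clean distribution is a known potential for robust mean estimation [14]. Random doubling of the sample size comes from multilevel Monte Carlo [15]. It is used against attackers in [16] to build a gradient estimator, with a rate that retains $\alpha+1/M$. Here it is used to learn the credits.

**Our Contributions.**

1. We give a weighted vote with one persistent scalar per worker, and prove that the attackers' ability to exploit gradient noise is amortized over the whole run (Theorem 1).
2. We obtain (1) and a matching lower bound. This determines the minimax complexity of Byzantine nonconvex stochastic optimization up to the logarithm in the additive term (Corollary 1 and Theorem 4).
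3. We obtain linear speedup under attack with one-bit messages, with local differential privacy, with variance reduction, and against a Byzantine majority.

## 3 Problem Formulation

There are $M$ workers in total. A fixed unknown set $\mathcal H$ of $M-B$ workers is normal, and the other $B\ge1$ are Byzantine. Except in Section 7, we assume $\alpha=B/M\le\alpha_0<1/2$. Constants denoted by $C$ or hidden in $O(\cdot)$ depend only on $\alpha_0$. The goal is to find a stationary point of

$$F(w)=\frac1{|\mathcal H|}\sum_{m\in\mathcal H}f_m(w),\qquad w\in\mathbb R^d.$$

The attackers may collude and send anything. They know the objectives, the server's state and all messages, including the current ones of the normal workers. They cannot foresee future samples or coin tosses. The norm $\|\cdot\|$ is Euclidean.

**Assumption 1** (Lower bound). $F(w^{(1)})-\inf F\le\Delta$.

**Assumption 2** (Smoothness). $\nabla F$ is $L$-Lipschitz.

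**Assumption 3** (Variance bound). Normal workers obtain independent stochastic gradients with $\mathbb Eg_m=\nabla f_m(w)$ and $\mathbb E\|g_m-\nabla f_m(w)\|^2\le\sigma^2$.

**Assumption 4** (Heterogeneity). $\frac1{|\mathcal H|}\sum_{m\in\mathcal H}\|\nabla f_m(w)-\nabla F(w)\|^2\le\zeta^2$ for all $w$.

**Polls.** A *draw* of a normal worker at $w$ is a fresh, independent, unbiased estimate of $\nabla f_m(w)$. It may be a stochastic gradient or a compressed version of one. A *poll of size $n$* returns a matrix $X=[x_1,\dots,x_M]$. The column $x_m$ is the average of $n$ draws if $m\in\mathcal H$, and is arbitrary otherwise. Let $h\in\mathbb R^M$ be the uniform distribution on $\mathcal H$, so that $Xh$ is the average of the normal columns.

Fix $\nu$ to be either the trace or the largest eigenvalue, and write $e_m=x_m-\nabla f_m(w)$. The draws have *noise levels* $V,S>0$ if, conditionally on the past,

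$$\mathbb E\Big\|\sum_{m\in\mathcal H}h_me_m\Big\|^2\le\frac Vn,\qquad \mathbb E\,\nu\Big(\sum_{m\in\mathcal H}h_me_me_m^\top\Big)\le\frac Sn.\tag{2}$$

Uncompressed stochastic gradients have $V=\sigma^2/(M-B)$ and $S=\sigma^2$.

**Anchors.** From each poll the server computes a conventional robust aggregate $z$, which we call the *anchor*. With $\mathrm{Cov}_{\mathcal H}$ the empirical covariance of the normal columns, we require

$$\|z-Xh\|^2\le C\alpha\,\nu(\mathrm{Cov}_{\mathcal H}).\tag{3}$$

The mean of the $M-B$ columns whose covariance has the smallest $\nu$ satisfies (3). This rule is from [12], and we recall the proof in the supplement. Polynomial-time choices are the coordinate-wise trimmed mean for the trace [5] and the filter of [17] for the largest eigenvalue.

## 4 Algorithms and Convergence Analysis

### 4.1 The Audited Weighted Vote

The credits form a positive probability vector $p\in\mathbb R^M$. A poll at *level* $k$ has size $2^kn$. We denote its matrix by $X_k$, its columns by $x_{k,m}$ and its anchor by $z_k$. Let $\gamma_k=2^k\gamma$ for a parameter $\gamma>0$. Throughout, $q$ ranges over probability vectors, and $\mathrm{KL}$ is relative entropy.

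**Definition 1** (Weighted vote). Let

$$\lambda_k(q)=\nu\Big(\sum_mq_m(x_{k,m}-z_k)(x_{k,m}-z_k)^\top\Big),\qquad R_k(q)=\frac{\mathrm{KL}(q\|p)}{\gamma_k}+\gamma_k\lambda_k(q).$$

The vote at level $k$ is $a_k=X_kq_k$, where $q_k$ minimizes $R_k$.

**Definition 2** (Audit). For $k\ge1$, let $v_k$ be a unit vector with $\langle a_{k-1}-a_k,v_k\rangle=\|a_{k-1}-a_k\|$. The audited credit vector $p_k^+$ minimizes

$$\Psi_k(q)=\langle X_{k-1}q-X_kq,\,v_k\rangle+2R_{k-1}(q)+2R_k(q).$$

**Remark 1.** Both definitions are convex programs in $M$ variables. When $\nu$ is the trace, they have closed forms that take $O(Md)$ time given the anchors:

$$q_{k,m}\propto p_m\exp\big(-\gamma_k^2\|x_{k,m}-z_k\|^2\big),$$

$$p^+_{k,m}\propto p_m\exp\Big(-\frac{\gamma_k}6\Big[\langle x_{k-1,m}-x_{k,m},v_k\rangle+\gamma_k\|x_{k-1,m}-z_{k-1}\|^2+2\gamma_k\|x_{k,m}-z_k\|^2\Big]\Big).$$

A worker thus loses credit when its report shifts between two polls in the same direction as the vote.

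The next two lemmas are deterministic and hold for arbitrary columns.

**Lemma 1.** For every $q$, $\ \|X_kq-a_k\|\le2R_k(q)$.

**Lemma 2.** The vector $p_k^+$ is positive, and

$$\|a_{k-1}-a_k\|\le\|X_{k-1}h-X_kh\|+2\gamma_{k-1}\lambda_{k-1}(h)+2\gamma_k\lambda_k(h)+\frac6{\gamma_k}\big[\mathrm{KL}(h\|p)-\mathrm{KL}(h\|p_k^+)\big].$$

The first three terms on the right are controlled by the normal workers. Any further disagreement between two votes brings the credits closer to $h$. We therefore audit level $k$ with probability proportional to $1/\gamma_k$.

Let $\mathcal U$ be a symmetric compact set of unit vectors, and put $\|g\|_{\mathcal U}=\max_{u\in\mathcal U}\langle g,u\rangle$. The unit sphere gives $\|g\|$. The set $\{\pm1\}^d/\sqrt d$ gives $\|g\|_1/\sqrt d$ and sign updates.

> **Algorithm 1: SGD with audited weighted vote**
>
> **Input:** iterations $N$, poll size $n$, depth $K$, parameters $\gamma,\eta$, direction set $\mathcal U$, initial credits $p_m=1/M$.
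>
> For $t=1,\dots,N$, **on server:**
>
> 1. **Pull** a level-0 poll at $w^{(t)}$ and set $a^{(t)}=a_0$.
> 2. **Pull** polls of levels $1,\dots,J$ at $w^{(t)}$, where $P(J=k)=2^{-k}/K$ for $1\le k\le K$, and $J=0$ otherwise. Generate $J$ by tossing a stop-or-continue coin *after* each poll. If level $K$ is reached, overwrite every column of $X_K$ with $z_K$.
> 3. If $J\ge1$, **update** $p\leftarrow p_J^+$.
> 4. **Push** $u^{(t)}\in\arg\max_{u\in\mathcal U}\langle a^{(t)},u\rangle$ and discard the polls.
>
> **On each worker:** $w^{(t+1)}=w^{(t)}-\eta u^{(t)}$.
>
> **Budget rule:** once the sizes of the polls in step 2 total more than $8Nn$, all later iterations skip steps 2 and 3 and use $a^{(t)}=z_0$.
>
> **Output:** $\hat w$, uniform on $w^{(1)},\dots,w^{(N)}$.

We set the audit parameters as follows:

$$\ell=\log_2\Big(2+\frac{\alpha S}V\Big),\quad K=\max\{k\in\mathbb N:k\le\ell,\ k2^k\le2N\},\quad W=2^K\zeta^2+\frac{KS}n,\quad\gamma=\sqrt{\frac{\alpha K}{NW}}.\tag{4}$$

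**Theorem 1.** Suppose that Assumption 4, (2) and (3) hold. In Algorithm 1, each worker supplies at most $13Nn$ draws. Against every attack,

$$\frac1N\sum_{t=1}^N\mathbb E\|a^{(t)}-\nabla F(w^{(t)})\|\le C\bigg(\sqrt{\frac Vn}+\ell\sqrt{\frac{\alpha S}{Nn}}+\sqrt\alpha\,\zeta\bigg).\tag{5}$$

The first term is the error of averaging the normal workers when their identities are known. The anchor alone would give $\sqrt{\alpha S/n}$ as the second term. The credits replace the size of one poll by the sample size of the whole run, even though the gradient changes at every iteration.

**Theorem 2.** Suppose in addition that Assumptions 1 and 2 hold. For an integer $T\ge1$, let $n=\min\{T,\lceil\sqrt{TV/(L\Delta)}\,\rceil\}$, $N=\lfloor T/n\rfloor$ and $\eta=\sqrt{2\Delta/(LN)}$. Then each worker supplies at most $13T$ draws, and

$$\big(\mathbb E\|\nabla F(\hat w)\|_{\mathcal U}\big)^2\le C\bigg(\sqrt{\frac{L\Delta V}T}+\frac{L\Delta+V+\alpha S\ell^2}T+\alpha\zeta^2\bigg).$$

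**Corollary 1.** Suppose that Assumptions 1–4 hold and $C\alpha\zeta^2\le\epsilon^2\le L\Delta$. With uncompressed messages, Algorithm 1 attains $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ in $O(L\Delta/\epsilon^2)$ communication rounds. The number of stochastic gradients per worker is

$$O\bigg(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{M\epsilon^4}+\frac{\alpha\sigma^2}{\epsilon^2}\log^2(2+B)\bigg).$$

### 4.2 One-Bit Communication with $sto\text{-}sign$

For $\|g\|_\infty\le b$, the compressor $sto\text{-}sign(g,b)$ of [1] outputs independent signs, the $i$-th being $+1$ with probability $(b+g_i)/(2b)$. We take a draw to be $b\cdot sto\text{-}sign(g_m,b)$. A poll of size $n$ then consists of $n$ one-bit rounds at the same model, which the server tallies. With $\mathcal U=\{\pm1\}^d/\sqrt d$, the broadcast is the weighted majority vote $sign(\sum_mq_{0,m}x_{0,m})$.

**Corollary 2.** Suppose that Assumptions 1–4 hold and $\|g_m\|_\infty\le b$. After at most $13T$ rounds with one bit per coordinate in each direction,

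$$\frac1d\big(\mathbb E\|\nabla F(\hat w)\|_1\big)^2\le C\bigg(b\sqrt{\frac{L\Delta d}{MT}}+\frac{L\Delta+\alpha db^2\log^2(2+B)}T+\alpha\zeta^2\bigg).$$

With one extra bit per broadcast, the same bound holds for $(\mathbb E\|\nabla F(\hat w)\|)^2$.

**Remark 2.** The credit in [1] rewards agreement with the vote, which a coalition can manufacture. Suppose that all normal gradients vanish, so that the normal signs are fair coins. Attackers who send a common vector then win each coordinate of the initial vote with probability at least $1-e^{-B^2/(2M)}$. For $B\gg\sqrt M$, they earn almost the maximal credit, while normal workers earn almost none. Definition 2 instead tests each worker's consistency across polls.

### 4.3 The Differentially Private Variant

Let each $f_m$ be the average loss over a local dataset of at least $D$ samples, with per-sample gradients of norm at most $G$. For privacy parameters $0<\epsilon_p\le\ln(1/\delta_p)$, put

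$$s=\frac{G\sqrt{\ln(1/\delta_p)}}{D\epsilon_p}.$$

**Theorem 3.** Suppose that Assumptions 1, 2 and 4 hold. Let $T\ge\max\{G^2/s^2,\ L\Delta M/(ds^2)\}$ and $b=31s\sqrt T$. Run the method of Theorem 2 with draws $b\cdot sto\text{-}sign(\nabla f_m(w),b)$, with $\nu$ the largest eigenvalue, and with the $(d+1)$-bit broadcast of Corollary 2. Then each normal worker's entire transcript is $(\epsilon_p,\delta_p)$-locally differentially private, and

$$\big(\mathbb E\|\nabla F(\hat w)\|\big)^2\le C\bigg(s\sqrt{\frac{L\Delta d}M}+\frac{ds^2}M+\alpha s^2\log^2\Big(2+\frac Bd\Big)+\alpha\zeta^2\bigg).$$

**Remark 3.** The first two terms are those of private gradient descent without attackers or compression. The nonconvex bound of [12] contains the additional term $s\sqrt{\alpha L\Delta}$, which dominates $s\sqrt{L\Delta d/M}$ when $B>d$. Theorem 3 replaces it by a term quadratic in $s$. Up to logarithms, our two attack-dependent terms have the form of those in the lower bound of [12].

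## 5 Limits of Byzantine Resilience

The following bound applies to all algorithms, with unlimited memory and communication. Its ingredients are known: the attack-free term is from [19], the floor is from [4], and the remaining term follows from a standard two-point argument. What is new is that their sum can be attained.

**Theorem 4.** There is an absolute constant $c>0$ with the following property. Let $\epsilon^2\le cL\Delta$ and let $d$ be sufficiently large. Suppose that an algorithm uses at most $T$ stochastic gradients per worker and guarantees $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ for every instance satisfying Assumptions 1–4 and every attack. Then

$$\epsilon^2\ge c\,\alpha\zeta^2\qquad\text{and}\qquad T\ge c\bigg(\frac{L\Delta\sigma^2}{M\epsilon^4}+\frac{\alpha\sigma^2}{\epsilon^2}\bigg).$$

**Remark 4.** In the noise-dominated regime $\epsilon^2\le\sigma^2/M$, Corollary 1 and Theorem 4 differ only by the factor $\log^2(2+B)$ on the additive term. If also $L\Delta/\epsilon^2\ge B\log^2(2+B)$, they match up to a constant. Above the floor, the complexity is then $\Theta(L\Delta\sigma^2/(M\epsilon^4))$, as if there were no attackers.

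## 6 Extending to Variance Reduction

**Assumption 5** (Mean-squared smoothness). A worker can evaluate one sample $\xi$ at two points, and $\mathbb E\|g_m(w;\xi)-g_m(w';\xi)\|^2\le L^2\|w-w'\|^2$.

We group the updates into $N$ blocks of $Q$ models $w_1,\dots,w_Q$ and use the recursive estimator of [20]. A *block poll* of size $n$ returns one matrix for each model. At $w_1$, a normal worker's column is the average of $nQ$ stochastic gradients. At $w_i$, it is the previous column plus the average of $n$ fresh differences $g_m(w_i;\xi)-g_m(w_{i-1};\xi)$.

The credits are frozen within a block. The level-0 block poll is taken online, and its votes generate the models. An audit replays the completed block at levels $1,\dots,J$. The new credits minimize the average of the $Q$ objectives $\Psi_J$. The rest of Algorithm 1 is unchanged.

**Theorem 5.** Suppose that Assumptions 1–5 hold and $C\alpha\zeta^2\le\epsilon^2\le\min\{L\Delta,\sigma^2\}$. The block variant attains $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ with

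$$O\bigg(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma}{M\epsilon^3}+\frac{\alpha\sigma^2}{\epsilon^2}\log^2(2+B)\bigg)$$

gradient evaluations per worker. Theorem 4 holds for this class with $L\Delta\sigma/(M\epsilon^3)$ in place of $L\Delta\sigma^2/(M\epsilon^4)$.

## 7 Extending to a Byzantine Majority

The honest majority serves to make the anchor reliable. A trusted source of gradients, as assumed in [21], can take its place.

**Theorem 6.** Suppose that Assumptions 1–4 hold with $\zeta=0$, that $\epsilon^2\le L\Delta$, and that worker 1 is known to be normal. Let $B<M$ be arbitrary, and put $H=M-B$ and $\bar\alpha=1+\ln(M/H)$. Use the anchor $z=x_1$, take $\nu$ to be the trace, and replace $\alpha$ by $\bar\alpha$ in (4). Then Algorithm 1 attains $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$ with

$$O\bigg(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{H\epsilon^4}+\frac{\bar\alpha\sigma^2}{\epsilon^2}\log^2(2+\bar\alpha H)\bigg)$$

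stochastic gradients per worker, where the constant is absolute.

One trusted worker therefore suffices to obtain the speedup of all $H$ normal workers.

## 8 Conclusion

One scalar credit per worker restores linear speedup under Byzantine attacks. The resulting vote tolerates heterogeneous data, needs only one-bit messages from stateless workers, and supports local differential privacy. Our analysis assumes a fixed set of attackers and known problem parameters, and it bounds the expected gradient norm rather than its second moment. Whether the factor $\log^2(2+B)$ in the additive term is necessary remains open.

---

# Supplementary Material

Section A states the privacy definition and the facts about it that we use. Section B contains the proofs.

## A Definition of Local Differential Privacy

Two datasets are neighbors if they differ by the replacement of one sample. A worker's transcript is $(\epsilon_p,\delta_p)$-locally differentially private if its laws $P,P'$ under any two neighbors satisfy $P(E)\le e^{\epsilon_p}P'(E)+\delta_p$. This must hold for all events $E$ and all adaptive choices of query points.

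A mechanism is $\rho$-zCDP if, for all neighbors and all $r>1$, the Rényi divergence of order $r$ between its two output laws is at most $r\rho$. We use three facts from [22].

- If the log-likelihood ratio of two laws is at most $\theta$ in absolute value, their order-$r$ divergence is at most $r\theta^2/2$.
- The parameters $\rho$ add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\ln(1/\delta_p)},\delta_p)$-differential privacy.

## B Proofs

### B.1 Properties of the Anchor

Let $\mathcal A$ minimize $\nu(\mathrm{Cov}_{\mathcal A})$ over sets of $M-B$ columns, and let $\mathcal I=\mathcal A\cap\mathcal H$. Write $\bar x_{\mathcal S}$ for the mean of the columns in $\mathcal S$. In every direction, the variance of a set is at least the between-group variance of a partition into two parts. Hence, for $\mathcal S\in\{\mathcal A,\mathcal H\}$,

$$\|\bar x_{\mathcal I}-\bar x_{\mathcal S}\|^2\le\frac{|\mathcal S\setminus\mathcal I|}{|\mathcal I|}\lambda_{\max}(\mathrm{Cov}_{\mathcal S})\le\frac B{M-2B}\,\nu(\mathrm{Cov}_{\mathcal H}).$$

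The triangle inequality gives (3) for $z=\bar x_{\mathcal A}$.

Now take any anchor satisfying (3), and a level-$k$ poll at a point with gradient $g=\nabla F(w)$. We have $\mathrm{Cov}_{\mathcal H}\preceq\sum_mh_m(x_m-g)(x_m-g)^\top$. So Assumption 4 and (2) give $\mathbb E\nu(\mathrm{Cov}_{\mathcal H})\le2\zeta^2+2S/(2^kn)$. Also, $\lambda_k(h)\le\nu(\mathrm{Cov}_{\mathcal H})+\|z_k-X_kh\|^2$. Therefore

$$\mathbb E\lambda_k(h)\le C\Big(\zeta^2+\frac S{2^kn}\Big),\qquad\mathbb E\|z_k-g\|\le\sqrt{\frac V{2^kn}}+C\sqrt{\alpha\zeta^2+\frac{\alpha S}{2^kn}}.\tag{6}$$

Let $p^{(t)}$ denote the credits at the start of iteration $t$. Initially,

$$\mathrm{KL}(h\|p^{(1)})=\ln\frac M{M-B}\le2\alpha.\tag{7}$$

### B.2 Proof of Lemma 1

We use the standard inequality

$$\|\sqrt q-\sqrt p\|^2=2-2\sum_m\sqrt{p_mq_m}\le-2\ln\sum_m\sqrt{p_mq_m}\le\mathrm{KL}(q\|p).$$

Fix a unit vector $u$ and put $y_m=\langle x_{k,m}-z_k,u\rangle$. For either choice of $\nu$, we have $\sum_mq_my_m^2\le\lambda_k(q)$. For any probability vectors $q,q'$, Cauchy–Schwarz gives

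$$\begin{aligned}\langle X_kq-X_kq',u\rangle&=\sum_m\big(\sqrt{q_m}-\sqrt{q_m'}\big)\big(\sqrt{q_m}+\sqrt{q'_m}\big)y_m\\&\le\Big(\sqrt{\mathrm{KL}(q\|p)}+\sqrt{\mathrm{KL}(q'\|p)}\Big)\Big(\sqrt{\lambda_k(q)}+\sqrt{\lambda_k(q')}\Big)\\&\le R_k(q)+R_k(q').\end{aligned}$$

The last step uses $xy\le x^2/(2\gamma_k)+\gamma_ky^2/2$ and $(x+y)^2\le2x^2+2y^2$. Take $q'=q_k$, use $R_k(q_k)\le R_k(q)$, and maximize over $u$. ∎

### B.3 Proof of Lemma 2

Applying Lemma 1 at levels $k-1$ and $k$ shows that, for every $q$,

$$\|a_{k-1}-a_k\|=\langle a_{k-1}-a_k,v_k\rangle\le\Psi_k(q).\tag{8}$$

Since $2/\gamma_{k-1}+2/\gamma_k=6/\gamma_k$, we can write $\Psi_k=\phi+\mathrm{KL}(\cdot\|p)/\beta$, where $\beta=\gamma_k/6$ and

$$\phi(q)=\langle X_{k-1}q-X_kq,v_k\rangle+2\gamma_{k-1}\lambda_{k-1}(q)+2\gamma_k\lambda_k(q).$$

The function $\phi$ is finite and convex on $\mathbb R^M$, because the anchors and $v_k$ do not depend on $q$.

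We now derive the usual three-point inequality [23]. The minimizer $p^+=p_k^+$ is positive, since $x\ln x$ has slope $-\infty$ at zero. By the optimality condition, $p_m^+\propto p_me^{-\beta y_m}$ for some subgradient $y$ of $\phi$ at $p^+$. It follows that

$$\beta\langle y,q\rangle+\mathrm{KL}(q\|p)-\mathrm{KL}(q\|p^+)$$

does not depend on $q$. Equate its values at $q=h$ and $q=p^+$, and use $\langle y,h-p^+\rangle\le\phi(h)-\phi(p^+)$. This yields

$$\Psi_k(p^+)\le\phi(h)+\frac{\mathrm{KL}(h\|p)-\mathrm{KL}(h\|p^+)}\beta.\tag{9}$$

Combining (8) at $q=p^+$ with (9) proves the lemma. ∎

### B.4 Proof of Theorem 1

**The budget.** Step 2 of iteration $t$ uses $nY_t$ draws, where $Y_t=2^{J+1}-2$. We have $0\le Y_t\le2^{K+1}\le4N$ and $\mathbb EY_t\le2$. The total number of draws is thus at most $(N+8N+4N)n=13Nn$.

Extend $Y_1,\dots,Y_N$ to an independent sequence by sampling unused values for the skipped iterations. Let $\theta=2^{-K-1}$. Since $e^x\le1+2x$ on $[0,1]$, we have $\mathbb Ee^{\theta Y_t}\le e^{4\theta}$. The probability that the budget rule is ever triggered is therefore at most

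$$P\Big(\sum_tY_t>8N\Big)\le e^{-4N\theta}=e^{-y},\qquad y=\frac{2N}{2^K}.$$

By (4), $y\ge K$, so $2N=y2^K\le y2^y\le4^y$. Hence $e^{-y}\le N^{-1/2}$.

Whether iteration $t$ falls under the budget rule is determined before that iteration begins. By (6) with $k=0$, such iterations contribute at most

$$CN^{-1/2}\Big(\sqrt{V/n}+\sqrt\alpha\,\zeta+\sqrt{\alpha S/n}\Big)$$

to the left side of (5). This is within the claimed bound. These iterations leave the credits unchanged.

**One ordinary iteration.** Condition on the history before an iteration $t$ that does not fall under the budget rule. Write $p=p^{(t)}$ and $g=\nabla F(w^{(t)})$.

Define $X_0,\dots,X_K$ to be the polls that would be returned if all of the server's coins in this iteration said "continue". These polls are functions of the history, the workers' randomness and the attackers' randomness. They are therefore independent of the actual $J$. On the event $J\ge k$, everything the attackers have seen when answering poll $k$ is the same as in this hypothetical run. Thus the actual polls are exactly $X_0,\dots,X_J$.

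Compute $a_k$ and $p_k^+$ for the whole hypothetical sequence, always from the same $p$. Put

$$\Gamma_k=\mathrm{KL}(h\|p)-\mathrm{KL}(h\|p_k^+),\qquad r_k=\|X_kh-g\|.$$

Because $X_K$ is overwritten, $a_K=X_Kh=z_K$ and $\lambda_K\equiv0$. Summing Lemma 2 over the levels gives

$$\|a_0-g\|\le\sum_{k=1}^K\|a_{k-1}-a_k\|+r_K\le2\sum_{k=0}^Kr_k+4\sum_{k=0}^{K-1}\gamma_k\lambda_k(h)+\frac{6K}\gamma\sum_{k=1}^K\frac{2^{-k}}K\,\Gamma_k.\tag{10}$$

By the independence of $J$,

$$\mathbb E\sum_{k=1}^K\frac{2^{-k}}K\Gamma_k=\mathbb E\big[\mathrm{KL}(h\|p^{(t)})-\mathrm{KL}(h\|p^{(t+1)})\big].\tag{11}$$

These expectations are finite. Indeed, Lemma 2, (2) and (6) bound the positive part of $-\Gamma_k$ in expectation, uniformly over histories. So $\mathbb E\,\mathrm{KL}(h\|p^{(t)})<\infty$ by induction on $t$.

For $k<K$, (2) gives $\mathbb Er_k\le2^{-k/2}\sqrt{V/n}$, and these bounds sum to $O(\sqrt{V/n})$. By (6),

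$$\mathbb Er_K\le\sqrt{\frac Vn}+C\sqrt{\alpha\zeta^2+\frac{\alpha S}{2^Kn}},\qquad\sum_{k<K}\gamma_k\mathbb E\lambda_k(h)\le C\gamma W.$$

**Summing over iterations.** The terms (11) telescope. By (7) and the nonnegativity of relative entropy, their sum is at most $2\alpha$. The ordinary iterations therefore contribute at most

$$C\bigg(\sqrt{\frac Vn}+\sqrt{\alpha\zeta^2+\frac{\alpha S}{2^Kn}}+\gamma W+\frac{\alpha K}{\gamma N}\bigg)$$

to the left side of (5). By (4),

$$\gamma W=\frac{\alpha K}{\gamma N}=\sqrt{\frac{\alpha KW}N}\le\sqrt{2\alpha\zeta^2+\frac{\alpha S\ell^2}{Nn}}.$$

Finally, the maximality of $K$ leaves two cases. If $K+1>\ell$, then $\alpha S2^{-K}\le2V$. Otherwise $(K+1)2^{K+1}>2N$, and so $2^{-K}\le2\ell/N$. In both cases,

$$\frac{\alpha S}{2^Kn}\le\frac{2V}n+\frac{2\alpha S\ell}{Nn}.$$

Since $\ell\ge1$, this proves (5). ∎

### B.5 Proof of Theorem 2 and Corollary 1

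The function $\|\cdot\|_{\mathcal U}$ is 1-Lipschitz. Hence

$$\langle\nabla F(w^{(t)}),u^{(t)}\rangle\ge\|\nabla F(w^{(t)})\|_{\mathcal U}-2\|a^{(t)}-\nabla F(w^{(t)})\|.$$

Smoothness gives $F(w^{(t+1)})\le F(w^{(t)})-\eta\langle\nabla F(w^{(t)}),u^{(t)}\rangle+L\eta^2/2$. Summing over $t$, and writing $\mathcal E$ for the left side of (5), we obtain

$$\mathbb E\|\nabla F(\hat w)\|_{\mathcal U}\le\frac\Delta{\eta N}+\frac{L\eta}2+2\mathcal E.\tag{12}$$

With $\eta=\sqrt{2\Delta/(LN)}$, the first two terms sum to $\sqrt{2L\Delta/N}$. The choices in Theorem 2 satisfy $T/2\le Nn\le T$ and

$$\frac{L\Delta}N\le\frac{2L\Delta}T+2\sqrt{\frac{L\Delta V}T},\qquad\frac Vn\le\sqrt{\frac{L\Delta V}T}+\frac VT.$$

Squaring (12) and applying Theorem 1 proves Theorem 2.

For Corollary 1, let $\mathcal U$ be the unit sphere, $V=\sigma^2/(M-B)$ and $S=\sigma^2$. Then $\ell\le\log_2(2+B)$. Take $N=\lceil8L\Delta/\epsilon^2\rceil$ and

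$$n=\bigg\lceil C'\Big(\frac V{\epsilon^2}+\frac{\alpha S\ell^2}{N\epsilon^2}\Big)\bigg\rceil,\tag{13}$$

with $C'$ large enough that $\mathcal E\le\epsilon/4$. Then the right side of (12) is at most $\epsilon$, and $13Nn$ has the stated order. Every poll has size at least $n$, so there are at most $13N$ polls, each taking one round. ∎

### B.6 Proof of Corollary 2

A draw is unbiased and has squared norm $db^2$. So (2) holds with $V=db^2/(M-B)$ and $S=db^2$. Here $\ell\le\log_2(2+B)$, and $V\le2\alpha S$ because $B\ge1$. Theorem 2 gives the first claim.

For the second, we use Kashin's theorem in the following form [18, Lecture 4]. There is an orthogonal matrix $O$ such that $\max\{\|x\|_1,\|Ox\|_1\}\ge c\sqrt d\,\|x\|$ for all $x$, where $c>0$ is absolute. Let $\mathcal U$ be the union of $\{\pm1\}^d/\sqrt d$ and its image under $O^\top$. Its elements are described by $d+1$ bits, and $\|x\|_{\mathcal U}\ge c\|x\|$. ∎

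### B.7 Proof of Theorem 3

**Privacy.** Let $g,g'$ be the local gradients at the same point under neighboring datasets. Then $\|g-g'\|\le2G/D$, and $|g_i|,|g_i'|\le G\le b/2$. The log-likelihood ratio of coordinate $i$ is bounded by

$$\Big|\ln\frac{b\pm g_i}{b\pm g_i'}\Big|\le\frac{2|g_i-g_i'|}b.$$

Rényi divergences add over independent coordinates, so one message is $8G^2/(Db)^2$-zCDP. The at most $13T$ messages are together $\rho$-zCDP with

$$\rho=\frac{104TG^2}{D^2b^2}\le\frac{\epsilon_p^2}{9\ln(1/\delta_p)}.$$

Therefore $\rho+2\sqrt{\rho\ln(1/\delta_p)}\le\epsilon_p/9+2\epsilon_p/3\le\epsilon_p$.

**Accuracy.** Let $E$ be the $d\times(M-B)$ matrix of normal errors in a poll of size $n$. Its entries are independent and centered. By Hoeffding's lemma, they are sub-Gaussian with variance proxy $b^2/n$. The operator norm bound for such matrices [24, Theorem 4.4.5] gives $\mathbb E\|E\|_{\rm op}^2\le Cb^2(d+M)/n$. Thus (2) holds with

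$$V=\frac{2db^2}M,\qquad S=Cb^2\Big(1+\frac dM\Big),$$

and $\ell\le C\log(2+B/d)$.

Substitute $b^2=961s^2T$ into Theorem 2. The condition on $T$ gives $L\Delta/T\le ds^2/M$. If $d\le M$, then $\alpha S\ell^2/T\le C\alpha s^2\log^2(2+B/d)$. If $d>M$, then $\ell\le C$ and this term is at most $Cds^2/M$. ∎

### B.8 Proof of Theorem 4

**The attack-free term.** Arjevani et al. [19] prove that, for $\epsilon^2\le cL\Delta$ and sufficiently large $d$, every randomized algorithm attaining $\mathbb E\|\nabla F\|\le\epsilon$ under Assumptions 1–3 needs $\Omega(L\Delta\sigma^2/\epsilon^4)$ oracle calls. With Assumption 5 added, it needs $\Omega(L\Delta\sigma/\epsilon^3)$ calls. Give all workers the same hard instance and let the attackers follow the protocol. A single machine can simulate the run with $MT$ calls, which gives the first term.

For the other claims, start at the origin, let $\mu=5\epsilon$, fix a unit vector $u$, and put

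$$F_0(w)=\tfrac L2\|w\|^2,\qquad F_1(w)=F_0(w)+\mu\langle u,w\rangle.$$

Both functions satisfy Assumptions 1 and 2 when $c$ is small. At every point, $\|\nabla F_0\|+\|\nabla F_1\|\ge\mu$. Suppose that runs on $F_0$ and $F_1$ can be coupled to have the same output with probability at least $1/2$. Then their expected gradient norms sum to at least $\mu/2>2\epsilon$, which contradicts the guarantee.

**The additive term.** Suppose that $T\le\alpha\sigma^2/(2\mu^2)$, and let $\pi=\alpha/(2T)$. For $F_1$, use the oracle $Lw+(\mu/\pi)\xi u$ with $\xi\sim\mathrm{Bernoulli}(\pi)$, and let all workers follow the protocol. The variance is at most $\mu^2/\pi\le\sigma^2$.

Sample $T$ coins for each worker in advance. Let $\mathcal R$ be the set of workers with at least one success. Since $\mathbb E|\mathcal R|\le B/2$, we have $|\mathcal R|\le B$ with probability at least $1/2$.

For $F_0$, use the exact oracle. Before the run, the adversary samples the same coins. If $|\mathcal R|\le B$, it corrupts a set containing $\mathcal R$ and simulates the oracle of $F_1$ on that set. The two runs then coincide, which gives the contradiction. Both oracles also satisfy Assumption 5.

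**The floor.** Let $B$ workers hold $F_0+\frac{M-B}B\mu\langle u,\cdot\rangle$ and let the others hold $F_0$. All of them follow the protocol with exact gradients. If the first group is Byzantine, then $F=F_0$. If $B$ of the others are Byzantine, then $F=F_1$ and the heterogeneity is at most $\mu^2/\alpha$. The two runs are identical, so the guarantee forces $\mu^2>\alpha\zeta^2$. ∎

### B.9 Proof of Theorem 5

Let $\mathcal U$ be the unit sphere and $\nu$ the trace. Take

$$\eta=\frac\epsilon{2L},\qquad Q=\Big\lceil\min\Big\{\frac\sigma\epsilon,\frac{L\Delta}{\epsilon^2}\Big\}\Big\rceil,\qquad N=\Big\lceil\frac{8L\Delta}{Q\epsilon^2}\Big\rceil.$$

Within a block poll, the errors of a normal worker form a martingale. Given the past, its increments are independent of those of the other normal workers. This also holds at level 0, because $w_i$ is determined before the samples at $w_i$ are drawn. Consecutive models are at distance $\eta$, and $Q\le2\sigma/\epsilon$. Hence at every model of the block,

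$$\mathbb E\|e_m\|^2\le\frac{\sigma^2}{nQ}+\frac{QL^2\eta^2}n\le\frac{2\sigma^2}{nQ}.$$

So (2) and (6) hold at each model, conditionally on the start of the block, with $S=2\sigma^2/Q$ and $V=S/(M-B)$.

Inequality (8) holds at each of the $Q$ models for every $q$, so it also holds for their average. The averaged objective is again a finite convex function plus $6\,\mathrm{KL}(\cdot\|p)/\gamma_k$, so (9) applies to it. This gives Lemma 2, and then (10), with each term other than $\Gamma_k$ averaged over the block. The models of a block are fixed before its audit coins are tossed, so (11) still holds. The proof of Theorem 1 therefore yields (5) for the error averaged over all $NQ$ updates.

Choose $n$ by (13). Inequality (12), with $NQ$ updates, gives $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$. A block poll of size $n$ costs at most $3nQ$ gradient evaluations. The total per worker is thus

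$$O(NQn)=O\Big(NQ+\frac{N\sigma^2}{M\epsilon^2}+\frac{\alpha\sigma^2\ell^2}{\epsilon^2}\Big).$$

The upper bound follows from $NQ\le10L\Delta/\epsilon^2$, $N\le9+8L\Delta/(\sigma\epsilon)$, $\ell\le\log_2(2+B)$ and $1/M\le\alpha$. The lower bound was proved in Section B.8. ∎

### B.10 Proof of Theorem 6

The proof of Theorem 1 uses the anchor and the honest majority only through (6) and (7). It does not otherwise require the parameter $\alpha$ to be small.

Let $V=\sigma^2/H$ and $S=\sigma^2$. With $z_k=x_{k,1}$ and $\zeta=0$,

$$\mathbb E\lambda_k(h)\le\frac{2\sigma^2}{2^kn},\qquad\mathbb E\|z_k-g\|^2\le\frac{\sigma^2}{2^kn},\qquad\mathrm{KL}(h\|p^{(1)})=\ln\frac MH.$$

Since $\bar\alpha\ge\max\{1,\ln(M/H)\}$, both (6) and (7) hold with $\bar\alpha$ in place of $\alpha$ and with absolute constants. So does (5). Choosing $N$ and $n$ as in the proof of Corollary 1 completes the proof. ∎
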